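# Permissive Equilibria in Multiplayer Weighted Games: Undecidability and Exact Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A multi-strategy offers a set of moves after each history and pays a penalty for the moves it blocks. A profile of multi-strategies is a permissive Nash (or subgame perfect) equilibrium if every way of resolving its choices is an equilibrium of that kind. Goeminne and Monmege introduced this notion for reachability games and asked for an extension to weighted games. We study their problem: is there a permissive equilibrium that meets given penalty bounds and lets given players win? We prove that it is undecidable in shortest-path games, already with two players and weights in $\{1,2\}$. It is EXPSPACE-complete when all weights equal $1$, and NEXPTIME-complete in (liminf) mean-payoff games. In the two completeness results, the number of players is part of the input and the bounds may be written in binary. All results hold for both kinds of equilibria. For Nash equilibria, as in the original problem, only the penalties along outcomes are bounded.

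## 1 Introduction

In the synthesis of systems with several components, each component is modelled as a player who moves a token on a graph and pursues his own objective. A solution is a *Nash equilibrium* (NE) or, if threats must be credible, a *subgame perfect equilibrium* (SPE). An equilibrium fixes one move after each history, so it is of little help when that move is unavailable at run time. *Multi-strategies* offer a set of moves instead, and *penalties* measure how much they forbid.

Goeminne and Monmege [13] brought these ideas together. They call a profile of multi-strategies a *permissive* NE or SPE if all the strategy profiles it contains are NEs or SPEs. For reachability objectives and unary penalty bounds, they decide in PSPACE whether there is a permissive equilibrium within the bounds in which given players win. They ask for an extension to weighted games, including mean-payoff and shortest-path games. We answer the question for these two classes.

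The answer comes from one fact: a player who is offered two moves must be indifferent among all the outcomes that follow. With Boolean objectives, this amounts to one bit per player. With numerical payoffs, it forces all the branches of a tree to share a number, which different branches can test in different ways. Ordinary equilibria have a single outcome and no such mechanism.

**Related works.** Permissive strategies were first studied in zero-sum games, by comparing sets of plays [1] and then through penalties [2, 3]. The trade-off between costs and penalties in that setting is studied in [8]. For ordinary pure equilibria, existence under payoff constraints is NP-complete in mean-payoff games, for NEs [19] and for SPEs [4]. With unit costs it is NP-complete for NEs [7] and PSPACE-complete for SPEs [6]. Randomised NEs also force indifference, and their constrained existence is undecidable in mean-payoff games [19].

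Several of our tools adapt known ideas. Threat functions and punishment games follow the approach to SPEs of [12, 5, 6]. Claiming and challenging cells of a computation table is used for one-counter countdown games in [16]; see [17] for undecidable games with two counters that can also increase. The mean-payoff lower bound uses the doubling of Savitch [18] over the reals, in the spirit of Fischer and Rabin [11]. The unit-cost lower bound combines serializability with Chinese remaindering, a method from [15, 14].

**Contribution.** We prove the last column of the following table. The number of players is part of the input, except in the last row.

| Games | Ordinary NE / SPE | Permissive NE and SPE |
|---|---|---|
| Mean-payoff | NP-complete / NP-complete | **NEXPTIME-complete** |
| Shortest-path, all weights $1$ | NP-complete / PSPACE-complete | **EXPSPACE-complete** |
| Shortest-path, weights in $\{1,2\}$, two players | | **undecidable** |

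The upper bounds cover the three problems of [13], with binary penalty bounds. As there, retaliation penalties are bounded only for SPEs. The lower bounds use only the penalty bounds $0$, $1$ and $\infty$. The two shortest-path lower bounds require one player to reach his target.

Two technical propositions are proved in the appendix.

## 2 Multiplayer weighted games

An *arena* consists of players $N=\{1,\dots,n\}$, a finite graph $(V,E)$ in which every vertex has a successor, a partition $(V_i)_{i\in N}$ of $V$, and an initial vertex $v_0$. A *play* is an infinite path, and a *history* is a finite path from $v_0$. A history belongs to the owner of its last vertex, and an edge to the owner of its source. A *game* gives each player $i$ a payoff function $\mu_i$ on plays, which he maximises. He is *indifferent* if $\mu_i$ is constant.

- In a *shortest-path game*, player $i$ has weights $w_i\colon E\to\mathbb N$ and a target $F_i\subseteq V$. His cost $\mathrm{Cost}_i(\rho)$ is the weight of $\rho$ up to its first visit to $F_i$, or $\infty$ if there is none. We set $\mu_i=-\mathrm{Cost}_i$, and he *wins* if his cost is finite. The game is *unit-cost* if all weights are $1$.
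- In a *mean-payoff game*, he has weights $w_i\colon E\to\mathbb Q$ and a threshold $a_i\in\mathbb Q$. His payoff is $\mu_i(\rho)=\liminf_k\frac1k\sum_{j<k}w_i(\rho_j,\rho_{j+1})$, and he *wins* if $\mu_i(\rho)\ge a_i$.

A *strategy profile* $\sigma$ maps each history to a successor of its last vertex. It is *positional* if it depends only on that vertex. Its *outcome from $h$* is the play that extends $h$ and then follows $\sigma$. It is an *NE from $h$* if no player can increase his payoff for this outcome by changing $\sigma$ on his own histories. An NE is an NE from $v_0$, and an SPE is an NE from every history.

A game is *stationary* if, for every history $h$, each player ranks the plays extending $h$ as he ranks their suffixes from the last vertex of $h$. Mean-payoff games are stationary. So are shortest-path games whose targets are closed under successors.

## 3 Permissiveness in strategies

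A *multi-strategy profile* $\Theta$ maps each history $h$ to a non-empty set of successors of its last vertex $v$. The edge $(v,u)$ is *blocked at $h$* if $u\notin\Theta(h)$. The profile is a *permissive NE* (or *permissive SPE*) if every $\sigma$ with $\sigma(h)\in\Theta(h)$ for all $h$ is an NE (or an SPE).

Let $\mathrm{Out}(h)$ be the set of *outcomes from $h$*: the plays that extend $h$ and take no blocked edge afterwards. Let $\mathrm{Dev}_i(h)$ be the set of plays that extend $h$ and afterwards take no blocked edge of a player other than $i$.

Each edge has a *penalty* in $\mathbb N$. Along an outcome from $h$, player $i$ pays the penalties of all the edges blocked at his histories, from $h$ onwards. His *main penalty* is the supremum of this total over $\mathrm{Out}(v_0)$. His *retaliation penalty* is the supremum over the outcomes from all histories that are not prefixes of a play in $\mathrm{Out}(v_0)$.

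**Problem 1.** We are given a game with penalties, bounds $m,r\in(\mathbb N\cup\{\infty\})^n$ in binary, and sets $\mathrm{Win}_\forall,\mathrm{Win}_\exists\subseteq N$. Is there a permissive equilibrium such that:

- each player $i$ has main penalty at most $m_i$ and retaliation penalty at most $r_i$;
- every play of $\mathrm{Out}(v_0)$ is won by all players of $\mathrm{Win}_\forall$ (they win *strongly*);
- some play of $\mathrm{Out}(v_0)$ is won by all players of $\mathrm{Win}_\exists$ (they win *weakly*)?

For NEs, we require $r=(\infty,\dots,\infty)$.

The three problems of [13] are the cases where at least one of the two sets is empty.

**Example 1.** Consider a unit-cost game in which only player 1 has a target. He first chooses between two parallel paths of equal length. Player 2 then picks one of two cycles, of lengths 2 and 3, and player 3 decides when to leave it for the target. Suppose the possible finite costs are $5,7,9,\dots$ in the first cycle and $6,9,12,\dots$ in the second. Each is the cost of an ordinary SPE. With unit penalties and $m=(0,0,\infty)$, both cycles must remain available and give the same cost. The only finite costs left are $9,15,21,\dots$

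Each of our three results holds for NEs and for SPEs. The lower bounds use no retaliation bound.

**Theorem 2.** *Problem 1 is undecidable for shortest-path games. This holds with two players, $w_1\equiv1$, $w_2$ valued in $\{1,2\}$, penalties in $\{0,1\}$, $m=(0,0)$, and player 1 required to win (either strongly or weakly).*

**Theorem 3.** *Problem 1 is NEXPTIME-complete for mean-payoff games. Hardness holds with unit penalties, main bounds in $\{0,\infty\}$, and no winning requirement.*

**Theorem 4.** *Problem 1 is EXPSPACE-complete for unit-cost games. Hardness holds with unit penalties, main bounds in $\{0,1,\infty\}$, and a single player with a non-empty target, who is required to win (either strongly or weakly).*

## 4 Characterizations of permissive equilibria

We first give numerical versions of the resistance to internal and external deviations of [13]. For a history $h$ of player $i$, consider two conditions.

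- **(Int)** If $|\Theta(h)|\ge2$, then $\mu_i$ is constant on $\mathrm{Out}(h)$.
- **(Ext)** If the edge to $u$ is blocked at $h$, then $\mu_i(\rho')\le\mu_i(\rho)$ for all $\rho'\in\mathrm{Dev}_i(hu)$ and $\rho\in\mathrm{Out}(h)$.

**Lemma 5.** *$\Theta$ is a permissive NE iff (Int) and (Ext) hold at all prefixes of plays in $\mathrm{Out}(v_0)$. It is a permissive SPE iff they hold at all histories.*

*Proof.* Fix a history $g$. We show that all profiles contained in $\Theta$ are NEs from $g$ iff both conditions hold at every $h$ that extends $g$ and is a prefix of a play in $\mathrm{Out}(g)$.

For necessity, let such an $h$ belong to $i$. Take $\rho\in\mathrm{Out}(h)$ and $\rho'\in\mathrm{Dev}_i(hu)$, where $\rho$ does not extend $hu$. These plays share no history beyond $h$. Hence some profile contained in $\Theta$ has outcome $\rho$ from $g$ and lets $i$ obtain $\rho'$ by deviating. So $\mu_i(\rho')\le\mu_i(\rho)$, which gives (Ext). By symmetry, two outcomes that split at $h$ have the same payoff for $i$. Two that do not split at $h$ can be compared with a third. This gives (Int).

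For sufficiency, let $\rho$ be the outcome from $g$ of a profile contained in $\Theta$, and let $\rho'\ne\rho$ result from a deviation of $i$. Their longest common prefix $h$ belongs to $i$. If $\rho'\in\mathrm{Out}(h)$, put $\rho''=\rho'$. Otherwise, let $h'$ be the first history, from $h$ on, at which $\rho'$ takes a blocked edge. Choose $\rho''\in\mathrm{Out}(h')$, with $\rho''=\rho$ if $h'=h$. In all cases $\mu_i(\rho')\le\mu_i(\rho'')$, using (Ext). Either $\rho''=\rho$, or these two outcomes split at $h$ and (Int) gives $\mu_i(\rho'')=\mu_i(\rho)$. ∎

**Trees.** A *tree* is a non-empty prefix-closed set of finite paths from a common root, without leaves. Its *branches* are plays. Blocked edges, penalties and (Int) are defined as for profiles. For a node $h$, let $\mathcal T[h]$ be the set of suffixes, from the last vertex of $h$, of the branches through $h$. Similarly, the suffixes of the plays in $\mathrm{Out}(h)$ form the *outcome tree from $h$*. A tree rooted at $v_0$ is *admissible* if its penalties are at most $m$ and its branches meet the two winning requirements of Problem 1.

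**Definition 6.** A *threat function* is a map $\theta\colon E\to\mathbb R\cup\{\pm\infty\}$. A tree $\mathcal T$ is *$\theta$-good* if it satisfies (Int) and, whenever an edge $e$ of a player $i$ is blocked at a node $h$, we have $\mu_i\ge\theta(e)$ on $\mathcal T[h]$.

In particular, an edge with $\theta(e)=+\infty$ is never blocked.

### 4.1 Characterization of permissive Nash equilibria

For an edge $e$ of player $i$, let $\theta^{\rm NE}(e)$ be the value of the zero-sum game that starts with $e$, in which $i$ maximises $\mu_i$ against all the others.

**Proposition 7.** *Consider a mean-payoff game, or a unit-cost game whose targets are closed under successors. An instance is positive for NEs iff there is an admissible $\theta^{\rm NE}$-good tree.*

*Proof.* Both sides of these zero-sum games have optimal strategies, by [10] for mean payoffs and by attractors for unit costs. An optimal strategy of $i$ shows that (Ext) implies the inequality of Definition 6. Conversely, follow a good tree, and once a player leaves it, let the others play optimally against him. Lemma 5 applies. ∎

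### 4.2 Characterization of permissive subgame perfect equilibria

Suppose that an edge $e=(v,u)$ of player $i$ is blocked at $h$. Let $\mathrm{best}(h,e)$ be the supremum of $\mu_i$ over the suffixes, from the last vertex of $h$, of the plays in $\mathrm{Dev}_i(hu)$. Let $\theta_\Theta(e)$ be the infimum of $\mathrm{best}(h,e)$ over all such $h$, with $\inf\emptyset=+\infty$.

**Proposition 8.** *In a stationary game, the following hold.*

1. *If $\Theta$ is a permissive SPE, its outcome tree from every history is $\theta_\Theta$-good.*
2. *Suppose that the outcome tree from every history is $\theta$-good, and that $\mathrm{best}(h,e)\le\theta(e)$ whenever $e$ is blocked at $h$. Then $\Theta$ is a permissive SPE.*

*Proof.* By stationarity, (Ext) says that $\mu_i\ge\mathrm{best}(h,e)$ on the branches of the outcome tree from $h$. Apply Lemma 5. ∎

The next lemma serves in our three reductions.

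**Lemma 9.** *Let $\mathcal T$ be a tree rooted at $v_0$ that satisfies (Int), and let $\sigma$ be an SPE. Suppose that, whenever an edge to $u$ is blocked at a node $h$ of player $i$, the outcome of $\sigma$ from $hu$ is no better for $i$ than any branch through $h$. Then $\mathcal T$ is the outcome tree of a permissive SPE.*

*Proof.* Let $\Theta$ follow $\mathcal T$ on its nodes and $\sigma$ elsewhere. Outside $\mathcal T$, both conditions hold because $\sigma$ is an SPE. For the same reason, no play of $\mathrm{Dev}_i(hu)$ is better for $i$ than the outcome of $\sigma$ from $hu$. This gives (Ext) on $\mathcal T$. ∎

A *diamond of player $i$* is a vertex of $i$ with two edges of penalty $1$, whose ends each have a single edge to a common vertex. The two sides have the same weights and contain no target. If $m_i=0$, then (Int) forces all outcomes through a history ending at the top of the diamond to give $i$ the same payoff.

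Suppose that every player is indifferent or has choices only in diamonds. Then every positional profile is an SPE, since deviating in diamonds changes no payoff. So Lemma 9 applies to every tree that satisfies (Int) and blocks only edges of indifferent players.

Each reduction below builds a permissive SPE from a positive instance, and assumes only a permissive NE for the converse. It therefore covers both notions.

## 5 Undecidability in shortest-path games

Let $M$ be a deterministic Turing machine started on a blank two-way infinite tape. Let $\mathrm{cell}(t,p)\in\Sigma$ be the content of cell $p\in\mathbb Z$ at time $t$, including the state if the head is there. Then $\mathrm{cell}(0,0)$ is a fixed symbol $\iota$, and $\mathrm{cell}(t,p)$ is the blank $\square$ when $|p|>t$. For a fixed local rule $f$,
$$\mathrm{cell}(t+1,p)=f\big(\mathrm{cell}(t,p-1),\mathrm{cell}(t,p),\mathrm{cell}(t,p+1)\big).$$
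We may assume that $M$ halts iff a fixed symbol $\mathsf{halt}$ occurs in this table. The two costs will encode $t$ and $p$.

A *claim* is an element of $\Sigma\cup\{L,R\}$. The claim $a\in\Sigma$ *holds at* $(t,p)$ if $\mathrm{cell}(t,p)=a$. The claim $R$ holds if $p-t\in\{1,2\}$, and $L$ holds if $p+t\in\{-1,-2\}$.

A *rule* rewrites a claim into a list of *links* $(d,A)$, where $d\in\{-2,\dots,2\}$ and $A$ is a claim or $\mathsf{end}$. The rules are as follows, with $\mid$ separating different rules:
$$\begin{aligned}
\iota&\to(0,\mathsf{end}),\\
f(a,b,c)&\to(1,a)\,(0,b)\,(-1,c)\qquad(a,b,c\in\Sigma),\\
R&\to(1,\mathsf{end})\mid(2,\mathsf{end})\mid(1,R),\\
L&\to(-1,\mathsf{end})\mid(-2,\mathsf{end})\mid(-1,L).
\end{aligned}$$
In addition, $\square$ has all the right-hand sides of $L$ and $R$.

**The game.** There is a vertex for each claim and each rule, and each claim has an edge to each of its rules. For each link $(d,A)$ of a rule, a fresh path of four edges leads from the rule to $A$. Exactly $d+2$ of these edges have $w_2=2$. All other weights are $1$.

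The vertex $\mathsf{end}$ has two successors $\mathsf{yes}$ and $\mathsf{no}$, which are sinks. We set $F_1=\{\mathsf{yes}\}$ and $F_2=\{\mathsf{yes},\mathsf{no}\}$. The game starts with a diamond of player 1, followed by a diamond of player 2, which leads to the claim $\mathsf{halt}$. Player 2 owns $\mathsf{end}$ and the top of his diamond, and player 1 owns the rest. The edges leaving rules and tops of diamonds have penalty $1$, and the others have penalty $0$.

Suppose that a play from a claim reaches $\mathsf{end}$ after $t+1$ links whose labels $d$ sum to $p$, and then moves to $\mathsf{yes}$. Its costs are
$$\mathrm{Cost}_1=5(t+1)+1,\qquad \mathrm{Cost}_2=7(t+1)+p+1. \tag{1}$$
A tree rooted at a claim is *$(t,p)$-uniform* if it has no penalty and all its branches are of this form.

**Lemma 10.** *If a claim $A$ has a $(t,p)$-uniform tree, then $A$ holds at $(t,p)$. The converse is true when $|p|\le t+2$.*

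*Proof.* Both directions are by induction on $t$. A uniform tree contains some rule of $A$, together with all its links. A link $(d,\mathsf{end})$ forces $(t,p)=(0,d)$. A link $(d,A')$ to a claim forces $t\ge1$ and leads to a $(t-1,p-d)$-uniform tree, so $A'$ holds at $(t-1,p-d)$. For every rule, this implies that $A$ holds at $(t,p)$.

Conversely, if $|p|>t$, then $A$ is $L$, $R$ or $\square$, and we use the right-hand sides of $L$ or $R$. If $(t,p)=(0,0)$, we use the rule of $\iota$. Otherwise $t\ge1$ and $|p|\le t$. We use the rule given by the three preceding cells, whose positions have absolute value at most $(t-1)+2$. ∎

*Proof of Theorem 2.* Suppose that a permissive NE has main penalties $0$ and that player 1 wins some outcome. By (Int) at the first diamond, all outcomes have the same finite cost for him. Fix a history ending at the top of the second diamond. By (Int), all outcomes through it have the same cost for player 2. By (1), the subtree at a following occurrence of $\mathsf{halt}$, just after the diamond, is $(t,p)$-uniform for some $(t,p)$. By Lemma 10, $M$ halts.

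Conversely, suppose that $\mathrm{cell}(t,p)=\mathsf{halt}$. Keep both diamonds in full, and continue with the same $(t,p)$-uniform tree at the four resulting nodes. This tree has no penalty and all its branches have the same finite costs, so it satisfies (Int).

Let $\sigma$ be a positional profile that moves from $\mathsf{end}$ to $\mathsf{no}$. From any history that has not reached a sink, player 1 has cost $\infty$ whatever he does, and player 2 cannot change his own cost. So $\sigma$ is an SPE. After a blocked edge of player 1, it gives him cost $\infty$. The only blocked edge of player 2 is $(\mathsf{end},\mathsf{no})$, which leaves his cost unchanged. Lemma 9 yields a permissive SPE in which both players win strongly. ∎

**Remark 11.** Edges of penalty $0$ can be avoided with a third player. Give him the claims and $\mathsf{end}$, an empty target and the bound $\infty$. The same proof then works with unit penalties.

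## 6 Computation of permissive equilibria in mean-payoff games

### 6.1 Upper bound

Fix $\theta\colon E\to\mathbb R\cup\{+\infty\}$. We describe good trees by zero-sum games in which Eve builds the tree and Adam follows a branch.

A *position* is a triple $(v,q,x)$. The *mode* $q=(C,B,p,f)$ consists of a set $C$ of *committed* players, the set $B$ of edges blocked so far, the penalties $p$ paid by the players whose bound is finite, and a flag $f\in\{0,1\}$. The vector $x\in\mathbb R^C$ holds the payoffs promised to the committed players. Let $\mathrm{init}(v)$ be the position at $v$ with $C=B=\emptyset$, $p=0$ and $f=1$.

At a position with $v\in V_j$, a *move* of Eve consists of a non-empty set $S$ of successors and an element $s\in S$. If $|S|\ge2$ and $j\notin C$, the move also contains a real number $y$; then $j$ joins $C$, with $x_j=y$. The edges from $v$ that do not lead to $S$ are added to $B$, and their penalties to $p$. The move is legal if $\theta$ is finite on these edges and $p$ stays within the bounds. Adam then picks the next vertex $u\in S$, and $f$ becomes $0$ if $u\ne s$.

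Along a play, the pair $(q,x)$ is eventually constant. Eve wins if the payoff vector lies in $\mathrm{Box}(q,x)$ for this final pair. This is the set of $z\in\mathbb R^n$ such that $z_j=x_j$ for $j\in C$, $z_j\ge\theta(e)$ for every edge $e\in B$ of a player $j$, and certain *side constraints* hold. We use two versions of the game.

- The *main game* $\mathcal M(\theta)$ has the bounds $m$. Its side constraints are $z_j\ge a_j$ for $j\in\mathrm{Win}_\forall$ and, if $f=1$, for $j\in\mathrm{Win}_\exists$.
- The *punishment game* $\mathcal P_i(\theta,c)$ has the bounds $r$ and the side constraint $z_i\le c$. At vertices of $i$, Adam may also *deviate* by picking a successor $u\notin S$, and the game continues from $\mathrm{init}(u)$. Plays with finitely many deviations are won as above. Eve wins a play with infinitely many deviations iff $\mu_i\le c$.

Eve wins $\mathcal M(\theta)$ from $\mathrm{init}(v_0)$ iff there is an admissible $\theta$-good tree. Indeed, the sets $S$ give the children, the numbers $y$ give the constants of (Int), and the vertices $s$ trace a branch won by $\mathrm{Win}_\exists$.

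For an edge $e=(v,u)$ of player $i$, we say that Eve *punishes $e$ at level $c$* if she wins $\mathcal P_i(\theta,c)$ from $\mathrm{init}(u)$.

**Proposition 12.**

1. *If the instance is positive for SPEs, there is a $\theta$ such that Eve wins $\mathcal M(\theta)$ and, for all $\varepsilon>0$, punishes every $e$ with finite $\theta(e)$ at level $\theta(e)+\varepsilon$.*
2. *If Eve wins $\mathcal M(\theta)$ and punishes every such $e$ at level $\theta(e)$, the instance is positive for SPEs.*

*Proof.* (1) Let $\Theta$ be a witness and $\theta=\theta_\Theta$. Eve wins $\mathcal M(\theta)$ by Proposition 8. Given $e=(v,u)$ and $\varepsilon$, choose $h$ with $\mathrm{best}(h,e)\le\theta(e)+\varepsilon$. Eve follows $\Theta$ from $hu$ and promises the constants given by (Int).

All the histories met lie outside the outcome tree from $v_0$, so her moves respect $r$. Every resulting play is a suffix of a play in $\mathrm{Dev}_i(hu)$, so it has $\mu_i\le\theta(e)+\varepsilon$. If it has finitely many deviations, then after the last one it is a branch of a $\theta$-good tree. Its payoff vector therefore lies in the final box.

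(2) Fix winning strategies. We define $\Theta$ by simulating one of the games along each history, starting with $\mathcal M(\theta)$, and letting $\Theta(h)$ be Eve's current set $S$. Suppose that a player $i$ takes a blocked edge $e=(v,u)$.

- If the current game is $\mathcal P_i(\theta,c)$ with $c\le\theta(e)$, we continue it and treat the step as a deviation of Adam.
- Otherwise, we start $\mathcal P_i(\theta,\theta(e))$ from $\mathrm{init}(u)$.

The outcomes from any history are deviation-free continuations of a winning strategy. So all outcome trees are $\theta$-good, the one from $v_0$ is admissible, and the retaliation bounds hold.

Now let $e=(v,u)$ be an edge of $i$ blocked at $h$, and consider a play of $\mathrm{Dev}_i(hu)$. After $hu$, the current game is always some $\mathcal P_i(\theta,c)$ with $c\le\theta(e)$. Each restart strictly lowers $c$ within the finite range of $\theta$. Hence a suffix of the play is a winning play of one such game, and $\mu_i\le\theta(e)$. Proposition 8 applies. ∎

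These games have uncountably many positions. The next proposition replaces them by linear programs.

**Proposition 13.** *Fix the set $E_\infty$ of edges where $\theta=+\infty$, one of the games $\mathcal M$ or $\mathcal P_i$, and a start position $\mathrm{init}(u)$. There is a finite family of systems of non-strict linear inequalities with rational coefficients, in the unknowns $\theta(e)$ for $e\notin E_\infty$, $c$, and auxiliary unknowns, such that:*

1. *the systems are the possible outputs of a nondeterministic exponential-time procedure;*
2. *if Eve wins for real values $(\theta,c)$, then some system has a real solution with these values;*
3. *if a system has a rational solution, then Eve wins for the values $(\theta,c)$ of that solution.*

*Proof sketch.* Between two deviations, Eve makes at most $n$ promises. So exponentially many real numbers suffice to describe her options, and these are the unknowns. Adam's best responses are memoryless, and beating one of them is a linear condition. Infinitely many deviations are handled by a separate positional strategy, which Eve needs only from time to time because $\mu_i$ is a limit inferior. The full proof is in Appendix A.

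*Proof of the upper bound in Theorem 3.* For SPEs, guess $E_\infty$ and a system for $\mathcal M$. For each $e\notin E_\infty$, guess a system for punishing $e$ and substitute $\theta(e)$ for $c$. Use disjoint auxiliary unknowns, and accept if the union of the systems is feasible. Linear programming decides this in exponential time.

A feasible system has a rational solution, so acceptance is correct by Propositions 13(3) and 12(2). Conversely, take $\theta$ from Proposition 12(1) and fix $e\notin E_\infty$. As the family is finite, a single system has solutions with this $\theta$ and $c=\theta(e)+1/k$ for infinitely many $k$. Projections of polyhedra are closed, so it also has a solution with this $\theta$ and $c=\theta(e)$. Hence some run accepts.

For NEs, compute $\theta^{\rm NE}$ in exponential time by enumerating positional strategies. By Proposition 7, it suffices to guess and solve a system for $\mathcal M(\theta^{\rm NE})$. ∎

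### 6.2 Lower bound

Consider sentences over variables ranging in $[0,1]$. They are built with $\wedge$, $\vee$ and $\exists$ from atoms
$$y=\alpha x+\beta,\qquad x\ne y,\quad \alpha,\beta\in\mathbb Q_{\ge0},\quad\alpha+\beta\le1.$$
A sentence is given as a directed acyclic graph, so subformulas may be shared. No variable is quantified twice along a path.

**Lemma 14.** *Deciding the truth of these sentences is NEXPTIME-hard.*

*Proof.* Take a nondeterministic machine with two binary stacks that runs in time $2^\ell$, where $\ell$ is polynomial in the input. Assume that it has a single accepting configuration, which loops. Encode states by distinct constants, and stacks by
$$\langle\epsilon\rangle=0,\qquad\langle bw\rangle=(\langle w\rangle+2b+1)/4 .$$
A configuration is then a triple of numbers. Pushing $b$ is the atom $x'=(x+2b+1)/4$, and popping $b$ is $x=(x'+2b+1)/4$. Testing for emptiness, keeping a stack and specifying a state are atoms too. The ranges $[\frac14,\frac12]$ and $[\frac34,1]$ are disjoint and avoid $0$, so a pop from a valid code succeeds only with the right symbol and the right result.

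We obtain a formula $\Phi_0(c_0,c_0')$ that, when $c_0$ encodes a configuration, holds iff $c_0'$ encodes one of its successors. With fresh triples of variables at each level, put
$$\begin{aligned}\Phi_{k+1}=\exists d_k\,\big[\ &\exists c_k,c_k'\,(c_k=c_{k+1}\wedge c_k'=d_k\wedge\Phi_k)\\ \wedge\ &\exists c_k,c_k'\,(c_k=d_k\wedge c_k'=c_{k+1}'\wedge\Phi_k)\ \big].\end{aligned}\tag{2}$$
Then $\Phi_k$ expresses reachability in $2^k$ steps. It has polynomial size because the two occurrences of $\Phi_k$ in (2) are shared. Finally, quantify $c_\ell$ and $c'_\ell$, and equate them with the initial and accepting codes. ∎

*Proof of the lower bound in Theorem 3.* Given a sentence, take one player for each variable, with bound $0$. Add two indifferent players $\wedge$ and $\vee$, with bounds $0$ and $\infty$. All penalties are $1$. The arena is the graph of the sentence, with zero weights. Conjunctions belong to $\wedge$, each node $\exists x$ becomes a diamond of player $x$, and all other vertices belong to $\vee$.

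An atom $y=\alpha x+\beta$ leads into its own ring. Let $x_1,\dots,x_k$ be the variables other than $y$. The ring consists of $k$ successive choices between two paths of length 2. In the $j$-th choice, one path gives total weight $2k$ to $x_j$, and all other weights of $x_j$ are $0$. On every edge of the ring, we set $w_y=\alpha w_x+\beta$.

Since $\alpha\ge0$, every play of the ring has $\mu_y=\alpha\mu_x+\beta$. The frequencies of the $k$ choices can be set independently. So the payoff vectors of these plays are exactly the assignments in $[0,1]$ that satisfy the atom.

Take the outcome tree of a permissive NE within the bounds. At a node labelled by a subformula, (Int) gives each variable quantified above it a single payoff on all branches through the node. The subformula holds under this assignment, by induction from the atoms: the tree keeps all the children of conjunctions and diamonds, and at least one child of each disjunction. So the sentence is true.

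Conversely, suppose that the sentence is true. Unfold it, choosing witnesses and true disjuncts, and keeping both sides of each diamond with the same witness. At each atom, follow a play of the ring whose payoffs extend the current assignment. This tree satisfies (Int) and blocks only edges of $\vee$. Lemma 9 concludes. ∎

## 7 Computation of permissive equilibria in unit-cost games

### 7.1 Upper bound

We work in the product arena with vertices $(v,I)$, where $I$ is the set of players who have visited their target, including at $v$. It has exponential size and the same histories, and its targets are closed under successors. We write $\widehat E$ for its edges. We express threats as costs $\delta=-\theta\colon\widehat E\to\mathbb N\cup\{\pm\infty\}$, and speak of $\delta$-good trees. Blocking $e$ thus obliges its owner to have remaining cost at most $\delta(e)$.

Call $\delta$ *enforceable* if, for every product edge $e=(v,u)$ of a player $i$ with $\delta(e)\ne-\infty$, there is a $\delta$-good tree $\mathcal T_e$ rooted at $u$, with penalties at most $r$, whose branches $\rho$ all satisfy $\mathrm{Cost}_i(v\rho)\ge\delta(e)$.

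**Lemma 15.** *Suppose that, for every $t$, some $\delta$-good tree rooted at $u$ with penalties at most $r$ has $\mathrm{Cost}_i\ge t$ on all branches. Then some such tree has $\mathrm{Cost}_i=\infty$ on all branches.*

*Proof.* A subsequence of these trees converges level by level to a tree. Each possible violation is visible at a finite depth: two different costs, a cost above a finite threat, a forbidden blocked edge, an excessive penalty, or a visit to $F_i$. A violation in the limit would therefore occur in almost all trees of the subsequence. ∎

**Proposition 16.** *An instance is positive for SPEs iff there are an enforceable $\delta$ and an admissible $\delta$-good tree.*

*Proof.* Given a witness $\Theta$, take $\delta=-\theta_\Theta$. If $\delta(e)$ is finite, the infimum defining it is attained at some $h$, and $\mathcal T_e$ is the outcome tree from $hu$. If $\delta(e)=\infty$, apply Lemma 15 to these trees.

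Conversely, follow the admissible tree, and switch to $\mathcal T_e$ whenever a blocked edge $e$ is taken. By Proposition 8, we must show that a play of $\mathrm{Dev}_i(hu)$ has cost at least $\delta(e)$ from $v$, when the edge $e=(v,u)$ of $i$ is blocked at $h$. This is clear if the cost is infinite. Otherwise, we use induction on the number of blocked edges taken between $hu$ and $F_i$.

If there is none, the play agrees with a branch of $\mathcal T_e$ until it reaches $F_i$. Otherwise, let the first one be $e'$, blocked at the node $g$ of $\mathcal T_e$. By induction, the remaining cost at $g$ is at least $\delta(e')$, which bounds the costs in $\mathcal T_e[g]$. So the cost from $v$ is at least $\mathrm{Cost}_i(v\rho)$ for some branch $\rho$ of $\mathcal T_e$. ∎

**Timer games.** With unit costs, all promises are deadlines that approach at the same speed. A *timer game* has a finite set $D$ of states and $k$ timers. A *valuation* $x$ declares each timer *unused*, *over*, or *running* with a value in $\mathbb N$. Its *status* records which timers are unused, over, zero and positive.

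Each state and status determine a finite set of *actions*. An action gives a non-empty set of next states and lists unused timers to start, each with either a prescribed constant or a free value. In a round, Eve picks an action and the free values, and she loses if there is no action. Zero timers become over, positive timers are decremented, and the started timers receive their values. Adam then picks the next state. Eve wins all infinite plays.

Let $W(x)$ be the set of states from which Eve wins with valuation $x$. The *width* of the game is the largest size of a strongly connected component of its state graph.

**Proposition 17.** *Consider a timer game of width at most $b$ whose constants are at most $a$. There is a number $K$, computable from $|D|$, $b$ and $k$, with $\log K$ polynomial in $|D|$, $2^b$ and $k$, such that:*

1. *for valuations with a single running timer, $W$ is ultimately periodic in the value of that timer, with threshold and period at most $K(a+1)$;*
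2. *$W(x)$ can be computed in space polynomial in the size of the game, $\log K$ and the binary size of $x$.*

The proof is in Appendix B. The bound on the width matters: our state sets are exponential, and without it the argument would give triply exponential periods.

We now encode $\delta$-good trees within the bounds $m$ or $r$. The states are tuples $(v,I,p,f,J)$. Here $p$ and $f$ are as in Section 6.1, and $J$ is the set of players who have been promised cost $\infty$. An action picks $S$ and $s$ as there, within the penalty bounds. Let $j$ be the owner of $v$. We use three kinds of timers, and no action is available when one of their requirements fails.

- *One timer per player.* If $|S|\ge2$, $j\notin I\cup J$ and the timer of $j$ is unused, Eve must add $j$ to $J$ or start his timer with a free value. We require $I\cap J=\emptyset$. While a player's timer runs, he must belong to $I$ iff it is zero.
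- *One timer per pair $(e,\ell)\in E\times\{0,\dots,n\}$.* The current product edge $\hat e$ over $e$ may be blocked only if $\delta(\hat e)\ge1$, or if $\delta(\hat e)=0$ and $j\in I$. If $j\notin I$ and $\delta(\hat e)$ is finite, blocking it starts the timer $(e,|I|)$ with the constant $\delta(\hat e)-1$, provided this timer is unused. When it is zero, the owner of $e$ must be in $I$.
- *One initial timer*, running from the start with a value $t$. For the admissible tree, we require when it is zero that $\mathrm{Win}_\forall\subseteq I$ and, if $f=1$, that $\mathrm{Win}_\exists\subseteq I$. For a tree $\mathcal T_e$ with $e$ an edge of $i$, we require instead that $i\notin I$ while it is positive.

The first item expresses (Int). The second expresses the threats, because $|I|$ determines $I$ along a play and blocking the same product edge again only sets a later deadline. By König's lemma, an admissible good tree exists iff Eve wins for some $t$. For $\mathcal T_e$, the third item says that all branches have $\mathrm{Cost}_i\ge t$, and we can demand cost $\infty$ by putting $i$ in $J$ initially.

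Here $k$ is polynomial and $|D|$ is exponential. All components of a state other than $v$ evolve monotonically, so the width is at most $|V|$. Thus $K$ has exponentially many bits and does not depend on $\delta$.

*Proof of the upper bound in Theorem 4.* We first show that, in Proposition 16, the finite values of $\delta$ can be taken with exponentially many bits. Put $a_0=0$ and $a_{\ell+1}=K(a_\ell+1)+1$. For some $\ell\le|\widehat E|$, no value of $\delta$ lies in $(a_\ell,a_{\ell+1}]$. Obtain $\delta'$ by raising all values above $a_{\ell+1}$ to $\infty$.

Every $\delta$-good tree is $\delta'$-good, and the timer games for $\delta'$ have constants at most $a_\ell$. For a raised edge $e$, the tree $\mathcal T_e$ shows that Eve wins with $t=\delta(e)-1\ge K(a_\ell+1)$. By Proposition 17(1), she wins for arbitrarily large $t$. Lemma 15 then provides a tree with cost $\infty$. So $\delta'$ is enforceable, and its finite values are at most $a_{|\widehat E|}$.

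The algorithm enumerates all $\delta$ within this bound. It checks enforceability and the existence of an admissible good tree by Proposition 17(2). For the latter, it suffices to try $t\le2K(a_{|\widehat E|}+1)$. This takes exponential space.

For NEs, Proposition 7 leaves only the second check, with $\delta=-\theta^{\rm NE}$. This function is computed by attractors, and its finite values are at most $|V|$. ∎

### 7.2 Lower bound

A *delay graph* has a terminal node $\mathsf{zero}$, nodes $\wedge$ and $\vee$, and nodes $\mathsf{delay}$ and $\mathsf{use}_\lambda$ with one successor each, where $\lambda$ ranges over a set of *resources*. Every cycle contains a delay node. For $t\in\mathbb N$ and a set $U$ of resources, truth at $(t,U)$ is defined as follows, with $\wedge$ and $\vee$ as usual.

- $\mathsf{zero}$ is true iff $t=0$.
- $\mathsf{delay}(\nu)$ is true iff $t\ge1$ and $\nu$ is true at $(t-1,U)$.
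- $\mathsf{use}_\lambda(\nu)$ is true iff $\lambda\notin U$ and $\nu$ is true at $(t,U\cup\{\lambda\})$.

**Lemma 18.** *Deciding whether a node is true at $(t,\emptyset)$ for some $t$ reduces in polynomial time to Problem 1 for unit-cost games, under the restrictions of Theorem 4.*

*Proof.* Number the nodes by $\kappa(\nu)\in\{0,\dots,H-1\}$, increasingly along every edge that does not leave a delay node. Replace each edge $(\nu,\nu')$ by a path of length $\kappa(\nu')-\kappa(\nu)$, plus $H$ if $\nu$ is a delay node. A path from $\nu$ to $\mathsf{zero}$ with $t$ delays now has length $Ht+\kappa(\mathsf{zero})-\kappa(\nu)$.

Make $\mathsf{zero}$ a sink and the target of a player called the *clock*, who has bound $0$. The game starts with a diamond of the clock that leads to the given node. All other players have empty targets, and all penalties are $1$. Conjunctions belong to a player with bound $0$. Each resource $\lambda$ is a player with bound $1$. He owns the nodes $\mathsf{use}_\lambda$, each of which gets an extra edge to a non-target sink. The remaining vertices belong to a player with bound $\infty$.

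Suppose that the clock wins some outcome of a permissive NE within the bounds. By (Int), all outcomes reach $\mathsf{zero}$ after the same number $t$ of delays. The extra edges are therefore blocked, so each resource is used at most once on each branch. Conjunctions keep all their children. By induction on the finite part of the tree above $\mathsf{zero}$, the node is true at $(t,\emptyset)$.

Conversely, place a derivation of truth at $(t,\emptyset)$ under both sides of the diamond. This tree respects the bounds, gives the clock a single finite cost, and blocks only edges of indifferent players. Lemma 9 applies. ∎

We use two known results.

- *Serializability* [14]. For each language $\mathcal L$ in EXPSPACE, there are a polynomial $\pi$, a regular language $\mathcal R\subseteq\{0,1\}^*$ and a logspace predicate $\chi$ with the following property. For $\ell=2^{\pi(|x|)}$, we have $x\in\mathcal L$ iff $\chi(x,0)\chi(x,1)\cdots\chi(x,2^\ell-1)\in\mathcal R$, where the second argument is written with $\ell$ bits.
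- *Chinese remaindering* [9]. The binary expansion of a number below the product of the first $\ell$ primes can be computed in logarithmic space from its residues modulo these primes.

*Proof of the lower bound in Theorem 4.* Fix $\mathcal L$ and $x$. The first $\ell+1$ primes are at most $2^q$, for a polynomial $q$. Consider oracle queries of the form "what is bit $j$ of $t\bmod P$?", with $1\le P\le2^q$.

Composing the two logspace algorithms on their exponentially long virtual inputs gives a deterministic polynomial-space oracle machine. Its output $o_t$ is $\chi(x,t)$ for $t<2^\ell$, and $\#$ for $t=2^\ell$. With a step counter, it halts with an output in $\{0,1,\#\}$ for every $t$. Take a deterministic automaton for $\mathcal R\,\#\,\{0,1,\#\}^*$. Then $x\in\mathcal L$ iff it accepts $o_0\cdots o_{t-1}$ for some $t$. We express this by a delay graph of polynomial size.

*Boolean variables.* Put $\top=\mathsf{zero}\vee\mathsf{delay}(\top)$ and $\bot=\mathsf{delay}(\bot)$. A variable $z$ has two resources $z_0$ and $z_1$, and assigning $z:=b$ uses $z_{1-b}$. Thus $\exists z\,\nu$ is $\mathsf{use}_{z_0}(\nu)\vee\mathsf{use}_{z_1}(\nu)$. Once $z$ has been assigned, $\mathsf{use}_{z_b}(\top)$ tests whether $z=b$. By De Morgan's laws, we can express any Boolean circuit whose inputs can be tested for both values.

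*Residues.* Let $P$ be stored in assigned variables. We define nodes $B_{j,b}$, true at time $t$ iff bit $j$ of $t\bmod P$ is $b$:
$$B_{j,0}=\mathsf{zero}\vee\mathsf{delay}(C_{j,0}),\qquad B_{j,1}=\mathsf{delay}(C_{j,1}).$$
Here $C_{j,b}$ is a circuit over the nodes $B$ and the bits of $P$. It tests whether bit $j$ equals $b$ after incrementing the current residue modulo $P$. Correctness follows by induction on $t$.

*The oracle machine.* Encode its configurations by tuples of Boolean variables that include the current query $(P,j)$, and let halting configurations loop. One step from $c_0$ to $c_0'$ is expressed by
$$\bigvee_{j,b}\Big(B_{j,b}\wedge[\,c_0\text{ queries bit }j\text{ and moves to }c_0'\text{ on answer }b\,]\Big),$$
where $P$ is read from $c_0$. Recursion (2), now with Boolean variables, expresses reachability in exponentially many steps. It assigns each variable at most once along a path, and no delay occurs before a node $B_{j,b}$ is first entered. We obtain nodes $A_o$, for $o\in\{0,1,\#\}$, that are true at $(t,\emptyset)$ iff $o_t=o$.

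*The automaton.* For each of its states $s$, put
$$S_s=\mathsf{delay}\Big(\bigvee_{s'\xrightarrow{o}s}(S_{s'}\wedge A_o)\Big),$$
with the additional disjunct $\mathsf{zero}$ if $s$ is initial. By induction, $S_s$ is true at $(t,\emptyset)$ iff the automaton is in $s$ after reading $o_0\cdots o_{t-1}$. Apply Lemma 18 to the disjunction of the nodes $S_s$ over the accepting states. ∎

## 8 Conclusion

In weighted games, permissiveness forces many plays to agree on a number. This raises the complexity to NEXPTIME for mean payoffs and to EXPSPACE for unit costs. Once two players count their costs differently, it leads to undecidability.

We leave open the exact complexity of the decidable cases for a fixed number of players, and the shortest-path problem without any winning requirement. We have not treated mean penalties [3], nor the parity, discounted and timed settings that are also proposed in [13].

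## A Proofs of Section 6

We use three known facts.

- **(F1)** [10] Suppose that, in a finite mean-payoff game, the minimiser can ensure a payoff of at most $c$ from every vertex. Then she has a positional strategy under which every cycle has mean weight at most $c$.
- **(F2)** [20] Consider a finite game with rational weight vectors, whose objective is a conjunction of conditions "the liminf average in dimension $j$ is non-negative" and "the limsup average in dimension $j$ is non-negative". If Eve does not win from a vertex, then Adam wins from it with a memoryless strategy.
- **(F3)** [19] A *circulation* is a non-negative flow on edges, of total mass $1$, that is conserved at every vertex. A finite graph has a play with payoff vector $z$ iff one of its strongly connected components carries circulations $\gamma^1,\dots,\gamma^n$ with $z_j=w_j\cdot\gamma^j\le w_j\cdot\gamma^k$ for all $j,k$.

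In (F3), $\gamma^j$ is a limit of edge frequencies along prefixes that realise the liminf of player $j$. This direction holds for every real $z$, and we use the converse only for rational data.

*Proof of Proposition 13.* A *plan* is a finite set $X$ of positions containing the start position, with a finite non-empty set of legal moves at each of them. All successors of these moves, including deviations, must lie in $X$. In a punishment game, one of the moves at each $\xi\in X$ is distinguished and written $\tau(\xi)$. A *scheme* is a plan with unknowns in place of the real numbers $y$, and hence in the vectors $x$. Legality depends only on $E_\infty$ and the penalty bounds.

A *stratum* consists of the positions of $X$ with a given pair $(q,x)$. A *trap* of this stratum is a non-empty subgraph $H$ of $(V,E)$ with the following property. For every vertex $v$ of $H$, the position $(v,q,x)$ is in $X$, and each of its moves in the plan has a successor $(u,q,x)$, not obtained by a deviation, such that $(v,u)$ is an edge of $H$. Consider two conditions.

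- **(L1)** Every trap of every stratum $(q,x)$ contains a play whose payoff vector lies in $\mathrm{Box}(q,x)$.
- **(L2)** In a punishment game, there is a function $\varphi\colon X\to\mathbb R$ such that $\varphi(\xi)\ge w_i(e)-c+\varphi(\xi')$ whenever $\xi'$ follows $\tau(\xi)$ along the edge $e$, by a deviation or not.

Let $\Delta$ be the number of tuples $(v,q,S,s)$, which is exponential. The procedure guesses a scheme with at most $(2\Delta+1)^n$ vectors $x$. It enumerates the traps of each stratum and guesses a strongly connected component in each. Using (F3), it writes (L1) and (L2) as linear inequalities. This proves item 1.

**Item 2.** Suppose that Eve wins from the start position. Let $W$ be her winning region, and call a legal move *safe* if all its successors, including deviations, lie in $W$. The winning conditions depend only on the tail of a play, so winning strategies use only safe moves.

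We first construct $\tau$ in a punishment game. Define the *type* of $x\in\mathbb R^C$ by downward induction on $|C|$. It consists of:

- the set $C$;
- the set of pairs $(v,q)$ with $(v,q,x)\in W$;
- for each $j\notin C$, the set of types of the extensions of $x$ by a value for $j$.

There are finitely many types. Map each position $(v,q,x)\in W$ to $(v,q,\mathrm{type}(x))$. Map each safe move to $(S,s)$, together with the type of the extended vector if the move makes a promise. Two positions with the same image have safe moves with the same images, and these determine the images of the successors.

The images thus form a finite mean-payoff game. Eve ensures $\mu_i\le c$ from every vertex of it, by simulating a winning strategy. By (F1), she has a positional strategy with no cycle of positive $(w_i-c)$-weight. Let $\tau(\xi)$ be a safe move whose image is prescribed by this strategy. Let $\varphi(\xi)$ be the supremum of the $(w_i-c)$-weights of the finite paths that follow this strategy from the image of $\xi$. Then $\varphi$ is finite and satisfies (L2).

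In either game, we now build a plan by closure from the start position. At each position, keep one safe move for each pair $(S,s)$ that occurs in a safe move, and keep $\tau(\xi)$ if it is defined. Each vector $x$ generates at most $2\Delta$ extensions by one coordinate. So at most $(2\Delta+1)^n$ vectors occur.

To check (L1), let $H$ be a trap of $(q,x)$. At a vertex of $H$, any safe move has the same pair $(S,s)$ as some move of the plan. That move can stay in the stratum, so it makes no promise, and the two moves are equal. Hence Adam can keep any winning strategy of Eve inside $H$ and the stratum forever, without deviating. The resulting play is winning, so its payoff vector lies in $\mathrm{Box}(q,x)$. Replacing each real number of the plan by an unknown gives the required scheme and solution.

**Item 3.** Take a scheme and a rational solution. Eve keeps the current position of the scheme in memory and uses only its moves.

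In a stratum $(q,x)$, consider the finite game without deviations in which Eve wins by leaving the stratum or by obtaining a payoff vector in $\mathrm{Box}(q,x)$. A constraint $\mu_j\ge\alpha$ says that the liminf average of $w_j-\alpha$ is non-negative. A constraint $\mu_j\le\alpha$ says that the limsup average of $\alpha-w_j$ is non-negative. If we send the exits to a sink whose shifted weights are $0$, then (F2) applies.

Suppose that Eve does not win this game from some position. Adam then has a memoryless winning strategy, and the vertices and edges used by its plays form a trap. Every play of this trap is a suffix of a play consistent with his strategy, so its payoff vector lies outside the box. This contradicts (L1).

Without deviations, a play changes stratum only finitely often. Combining her strategies in the strata, Eve therefore has, from every position of $X$, a *basic strategy* that wins all plays without deviations. This settles the main game.

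In a punishment game, she plays in phases $k=1,2,\dots$ In phase $k$, she first follows $\tau$, for at least one step, until the average of $w_i$ since the start of the play is at most $c+1/k$. This happens because, by (L2), the total $(w_i-c)$-weight of consecutive $\tau$-steps is bounded above. She then follows a basic strategy until Adam deviates, which ends the phase.

If some phase never ends, the tail of the play follows a basic strategy without deviations, and Eve wins. Otherwise there are infinitely many deviations and $\mu_i\le c$, so she wins again. ∎

## B Proofs of Section 7

*Proof of Proposition 17.* Let $T,P\ge1$. Two integers are *similar* if they are equal, or if they are congruent modulo $P$ and both at least $T$ or both at most $-T$. Add a fictitious timer whose value is always $0$. Write $x\approx_{T,P}x'$ if the two valuations have the same unused and over timers, and all corresponding differences between running or fictitious timers are similar. Equivalently, the values are ordered in the same way and corresponding consecutive gaps are similar. Such valuations have the same status.

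**Matching a round.** This is the usual back-and-forth argument for order and congruences. Suppose that $x\approx_{2T+P+a,P}x'$ and that a timer is started in $x$. We can start it in $x'$ so as to obtain $\approx_{T,P}$.

- For a prescribed constant, use the same constant, which is at most $a$.
- For a free value above all the others, copy its distance to the largest one.
- Otherwise, the free value splits a gap. If the corresponding gap has the same length, copy the split. If not, both gaps are at least $2T+P$. Copy a part of length below $T$ if there is one. If there is none, give the first part the congruent length in $[T,T+P)$.

Decrementing the timers lowers the threshold by at most $1$. Put $T^+=2^k(T+P+a)$. If $x\approx_{T^+,P}x'$, then every round from $x$ can be matched from $x'$, with the same action, so that the resulting valuations are $\approx_{T,P}$-equivalent.

**Invariance of $W$.** The *rank* of a valuation is the number of running timers plus twice the number of unused ones. A round lowers the rank unless no timer is zero and none is started. Let $\Lambda=((2^b)!)^{|D|}$.

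Assume that $W$ is invariant under $\approx_{T,P}$ at all ranks below $s$. We show that it is invariant under $\approx_{T',P'}$ at rank $s$, where
$$P'=P\Lambda,\qquad T'=T^++|D|P\Lambda .$$
For $x$ of rank $s$, let $L(x)$ be the set of states from which Eve can win by a first round that lowers the rank. By the matching above, $L$ is invariant under $\approx_{T^+,P}$.

If no timer is running, equivalent valuations are equal and there is nothing to prove. Otherwise, write $x=y+t$, where the least running value of $y$ is $0$ and $t$ is added to all running timers. The sets $X_t=W(y+t)$ satisfy
$$X_0=L(y),\qquad X_{t+1}=L(y+t+1)\cup\mathrm{Pre}(X_t). \tag{3}$$
Here $\mathrm{Pre}(X)$ is the set of states that have, when all running timers are positive, an action that starts no timer and whose next states all lie in $X$. By (3), the sequence $(X_t)$ depends only on the $\approx_{T^+,P}$-class of $y$. Moreover, $L(y+t)$ is $P$-periodic for $t\ge T^+$.

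Treat the strongly connected components of the state graph one at a time, successors first. Suppose that, from time $t_0$ on, $L(y+t)$ and the parts of $X_t$ in the components already treated are $Q$-periodic. For the next component $Z$, the sets $X_{t_0+jQ}\cap Z$, for $j\ge0$, form an orbit of a single map on a set of size at most $2^b$. Hence $X_t\cap Z$ is $(2^b)!\,Q$-periodic from time $t_0+2^bQ$ on. There are at most $|D|$ components, so $(X_t)$ is $P'$-periodic from $T'$ on.

Finally, suppose that $y+t\approx_{T',P'}y'+t'$. Then $y\approx_{T^+,P}y'$, and $t$ and $t'$ are equal or are congruent modulo $P'$ and at least $T'$. So $W(y+t)=W(y'+t')$.

Start with $T=P=1$ and go through the $2k+1$ ranks. We obtain invariance under $\approx_{T,P}$ at all ranks, with $P=\Lambda^{2k+1}$ and $T\le K(a+1)$, where
$$K=2^{(k+1)(2k+2)}\,(|D|+1)\,\Lambda^{2k+1}.$$
This proves item 1.

**Computation.** We compute $W(x)$ by recursion on the rank. If some timer is running, we iterate (3), keeping only $t$ and the current set. Otherwise, $W(x)$ is the greatest fixed point of $X\mapsto L(x)\cup\mathrm{Pre}(X)$.

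To compute $L$, we enumerate the actions and the free values, and make recursive calls at lower ranks. It suffices to try free values that exceed $a$ and the current running values by at most $k(T+P)$. Indeed, above the largest value that is not free, any gap of length at least $T+P$ can be shortened by $P$ without changing $W$.

The recursion has depth at most $2k+1$. Each level stores a constant number of subsets of $D$, an action, and $O(k)$ integers. The binary size of these integers is polynomial in $k$, $\log K$, $\log(a+1)$ and the size of $x$. This proves item 2. ∎
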